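# Long-Run U-ReRo on Roadgraphs: Tracking a Moving User at Arbitrarily Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Reconstruction Robustness (U-ReRo) measures how much better an adversary reconstructs a participant's record than a non-participant's. For one location report under ε-local differential privacy (LDP), it vanishes as the map grows. Attacks that exploit mobility do better when given the user's previous true location. We ask whether earlier *perturbed* reports can replace this knowledge.

For unary encoding, histogram encoding, local hashing and subset selection, they can. Consider a random walk on any bounded-degree planar roadgraph with $m$ nodes, and fix an arbitrarily small ε. From $O(\log m)$ reports, an explicit attack locates the user with probability 0.99 within $\exp(O(1/\varepsilon^2))$ hops, independently of $m$. The attack also covers diffusive mobility that is not Markovian.

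On the planar grid, the radius $\exp(\Theta(1/\varepsilon^2))$ is optimal, and the long-run U-ReRo for perfect reconstruction is $\exp(-\Theta(1/\varepsilon^2))$. In contrast, generalized randomized response, which is the worst mechanism for one report, has vanishing U-ReRo on large maps however many reports are sent.

## 1. Introduction

Location services collect positions from the same user many times. LDP protects each report, and reconstruction metrics translate its budget ε into a risk. Reconstruction Robustness (ReRo) [3] is the success probability of an attack. U-ReRo [12] subtracts the success that the attack achieves on an independent user.

Sauer [22] studies these metrics on roadgraphs. For one report, a uniform prior and perfect reconstruction, she shows that the largest U-ReRo of an ε-LDP mechanism is

$$\frac{e^\varepsilon-1}{e^\varepsilon+m-1}\cdot\frac{m-1}{m}.$$

Generalized randomized response (GRR) attains this value. She also evaluates a correlation-based attack, CORR, which combines the current report with a mobility model and the previous true location.

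An LDP collector never sees that location, but it holds all earlier reports. **Can it find a moving user from these reports alone, with an accuracy that does not deteriorate as the map grows?**

Averaging succeeds against a user who stands still. A moving user, however, has exponentially many possible routes. Each step adds a constant amount of route entropy, while each report supplies only $O(\varepsilon^2)$ nats. The route therefore cannot be recovered at small ε. We show that the current position can nevertheless be located, for some mechanisms.

Our main contributions are:

- We give a tracking attack on the six encoding mechanisms audited in [22] besides GRR. It uses no target-specific knowledge, and its radius is independent of $m$ (Theorem 1).
- We give an entropy criterion for perfect reconstruction under arbitrary stationary mobility (Theorem 2).
- We prove an upper bound that holds for any number of reports, even when old true locations are known (Theorem 3). On the planar grid, it matches both lower bounds up to the constant in the exponent (Corollary 2).
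- We show that the single-report ranking of mechanisms is reversed on all large bounded-degree planar graphs. At a fixed radius, long-run U-ReRo is close to 1 for the encoding mechanisms and close to 0 for GRR (Corollary 1).

## 2. Related Work

### 2.1. DP Bounds on Privacy Attacks

The bounds in [3, 12, 15, 22] control reconstruction through the privacy parameters of the complete release. For $T$ reports, they become uninformative as $T$ grows. Averaging attacks on repeated reports of a fixed value are well known [1, 11]. For moving users, Shokri et al. [23] develop hidden Markov tracking attacks. Xiao and Xiong [25] and Cao et al. [6] study DP under temporal correlation. These works do not determine the long-run reconstruction accuracy of standard LDP mechanisms on large maps.

### 2.2. Hidden Paths in Noise

A unary-encoded location is a noisy image with one biased pixel. Inferring a walk from such images is the *planted directed polymer* problem of Kim and Lamacraft [14]. Using simulations and physical arguments, they predict bounded tracking error at every signal strength in one dimension. McCulloch and Nahum [19] study its phases in two and three dimensions with methods from statistical physics. These are the closest earlier works, and the picture of a posterior pinned to the target comes from this line of research.

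The closest rigorous results we know concern related problems. These are detecting a path in a lattice [2, 7], and polymers without a planted path, on lattices [4, 8, 16] or on graphs [9]. In particular, Berger and Lacoin [4] determine the scale $\exp(-\Theta(1/\beta^2))$ of the free energy on $\mathbb Z^2$ at inverse temperature $\beta$, including the constant. Our theorem locates the planted user with high probability from an unknown start. It needs neither translation invariance nor the Markov property.

We borrow several ideas:

- Our score resembles the multilinear statistic of [4]. We evaluate it on complex phases, so that subharmonicity replaces the variance analysis.
- Our capped recursion follows the principle of Page's CUSUM procedure [20].
- Theorem 2 uses a planted version of the link between free energy and overlap [8].
- Theorem 3 uses the classical two-replica second moment [5].

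## 3. Background

Throughout, $c$ and $C$ denote positive absolute constants that may change between statements. Entropies are in nats.

### 3.1. The Roadgraph Model

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Write $d$ for the hop distance and $B(x,\eta)$ for the closed ball. Then

$$\beta_\eta:=\max_x|B(x,\eta)|\le(\Delta+1)^\eta.$$

A *mobility model* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ on $V$ with $d(X_t,X_{t+1})\le1$. Its marginal $\pi$ is assumed to have full support. The adversary knows the law of $X$.

For each $s\ge1$ and $x\in V$, order the nodes by decreasing $\Pr[X_s=y\mid X_0=x]$, breaking ties so that $B(x,s)$ comes first. Let $\rho_s(x,y)\ge1$ be the position of $y$ in this order.

**Definition 1 (Diffusive mobility).** *For $D\ge1$, a mobility model is $D$-diffusive if, for all integers $s,N\ge1$,*

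$$\Pr[\rho_s(X_0,X_s)>N]\le Ds/N.$$

*It is uniformly $D$-diffusive if it is a Markov chain and this inequality holds conditionally on $X_0=x$ for every $x$.*

Intuitively, about $Ds$ guesses suffice to find the user after $s$ steps. Section 6 verifies this condition for planar mobility.

### 3.2. ReRo and U-ReRo for Repeated Reports

The user sends $\theta_t\sim\mathcal M(X_t)$ for $t=1,\dots,T$, with fresh randomness each time. The record is the trajectory. The reconstruction error is the distance between its last node and the adversary's guess.

**Definition 2 (Optimal ReRo and U-ReRo, following [3, 12]).** *Let $X'$ be an independent copy of $X$. With suprema over all randomized attacks $A$, set*

$$R_T(\eta)=\sup_A\Pr[d(X_T,A(\theta))\le\eta],$$

$$U_T(\eta)=\sup_A\Big(\Pr[d(X_T,A(\theta))\le\eta]-\Pr[d(X'_T,A(\theta))\le\eta]\Big).$$

With the baseline $\kappa^+_\eta=\max_v\pi(B(v,\eta))$, we have

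$$R_T(\eta)-\kappa^+_\eta\le U_T(\eta)\le R_T(\eta).\tag{1}$$

Composition gives $R_T(\eta)\le e^{T\varepsilon}\kappa^+_\eta$ for ε-LDP mechanisms [3]. Under a uniform prior, with $\varepsilon,\eta,\Delta$ fixed, constant success therefore requires $T=\Omega(\log m)$.

### 3.3. Mechanism Selection

**Definition 3 (Unary mechanism).** *A mechanism is unary if, on input $x$, it outputs independent coordinates indexed by $V$, with law $Q_1$ at $x$ and law $Q_0$ elsewhere. Its contrast is $\tau=\mathrm{TV}(Q_0,Q_1)$, assumed positive.*

Symmetric and optimal unary encoding (SUE, OUE) and histogram encoding (HE) are unary [11, 24]. Local hashing reports a hash function $H:V\to[g]$ and a perturbed hash value $y$. We model $H$ as fully random and fresh for each report. The bits $\mathbf 1\{H(v)=y\}$ are then a sufficient statistic and form a unary mechanism. Binary local hashing (BLH) has $g=2$, and optimal local hashing (OLH) has $g=\lfloor e^\varepsilon+1\rfloor$.

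| Mechanism | $Q_1$ | $Q_0$ | Contrast $\tau$ |
|---|---|---|---|
| SUE | $\mathrm{Ber}\big(\frac{e^{\varepsilon/2}}{e^{\varepsilon/2}+1}\big)$ | $\mathrm{Ber}\big(\frac1{e^{\varepsilon/2}+1}\big)$ | $\tanh(\varepsilon/4)$ |
| OUE | $\mathrm{Ber}(1/2)$ | $\mathrm{Ber}\big(\frac1{e^\varepsilon+1}\big)$ | $\frac12\tanh(\varepsilon/2)$ |
| HE | $1+\mathrm{Lap}(2/\varepsilon)$ | $\mathrm{Lap}(2/\varepsilon)$ | $1-e^{-\varepsilon/4}$ |
| BLH, OLH | $\mathrm{Ber}\big(\frac{e^\varepsilon}{e^\varepsilon+g-1}\big)$ | $\mathrm{Ber}(1/g)$ | $\frac{(g-1)(e^\varepsilon-1)}{g(e^\varepsilon+g-1)}$ |

Subset selection (SS) [26] outputs a set $\Omega$ of size $\omega=\max\{1,\lfloor m/(e^\varepsilon+1)\rfloor\}$, with probability proportional to $1+(e^\varepsilon-1)\mathbf 1\{x\in\Omega\}$. The same rule with $\omega=1$ is GRR. We call SUE, OUE, HE, BLH, OLH and SS the *encoding mechanisms*.

**Definition 4 (Dispersed mechanism).** *A mechanism is $\chi$-dispersed if its output laws have densities $f_x$ with respect to some probability measure $Q$ such that*

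$$\mathbb E_Q[f_xf_y]\le1+\chi\mathbf 1\{x=y\}\qquad\text{for all }x,y.$$

**Lemma 1 (Parameters of the standard mechanisms).** *For $0<\varepsilon\le1$, every encoding mechanism can be post-processed into a unary mechanism of contrast at least $\varepsilon/34$, and is $3\varepsilon^2$-dispersed. For every ε, GRR is $\frac{(e^\varepsilon-1)^2}{m}$-dispersed.*

**Proof.** The table gives the contrast bound except for SS. For SS, we have $1/8\le\omega/m\le1/2$. Resize $\Omega$ to a set $\Omega'$ of prescribed size $0<l<m$ by adding or deleting uniformly random nodes. The law of $\Omega'$ is proportional to

$$1+(e^\varepsilon-1)\Pr[x\in\Omega\mid\Omega'],$$

where the conditional probability is computed for uniform $\Omega$.

If $l\le\omega$, this probability is 1 for $x\in\Omega'$ and $(\omega-l)/(m-l)\le1/2$ otherwise. If $l\ge\omega$, the two values are $\omega/l\ge1/8$ and 0. In both cases, sets containing $x$ are favored by a factor of at least $1+\varepsilon/8$. Mixing with a uniform $l$-set makes the factor exactly $e^{\varepsilon'}:=1+\varepsilon/8$.

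This is the law of an OUE report at budget $\varepsilon'$, conditioned on having $l$ ones. The law of the number of ones does not depend on $x$, and the cases $l\in\{0,m\}$ are trivial. Drawing $l$ from this law thus simulates OUE, with contrast $\varepsilon/(32+2\varepsilon)\ge\varepsilon/34$.

For dispersion, take $Q=Q_0^{\otimes V}$ in the unary case. The densities $f_x$ are then independent. For SS and GRR, take $Q$ uniform, which makes them negatively correlated. In each case, ε-LDP implies $e^{-\varepsilon}\le f_x\le e^\varepsilon$. Hence $\operatorname{Var}_Qf_x\le(e^\varepsilon-1)^2\le3\varepsilon^2$ for $\varepsilon\le1$. For GRR, the variance equals $(m-1)(e^\varepsilon-1)^2/(e^\varepsilon+m-1)^2$. ∎

## 4. Attack Description

Fix a unary mechanism of contrast $\tau$ and put $r=\tau/3$. The attack converts reports into complex phases, scores short time blocks, and combines the scores in a capped filter.

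### 4.1. Phase Encoding

Densities on the unit circle are taken with respect to the uniform probability measure. The Poisson kernel $\mathcal P_r(\xi)=(1-r^2)/|\xi-r|^2$ is such a density. It satisfies

$$|\mathcal P_r-1|\le\frac{2r}{1-r}\le\tau,\qquad \int(\mathcal P_r-1)^2=\frac{2r^2}{1-r^2}\le\frac{\tau^2}4.\tag{2}$$

Choose an event $\mathcal E$ with $Q_1(\mathcal E)-Q_0(\mathcal E)=\tau$. For each report coordinate $\theta_{t,v}$, the adversary independently draws a *phase* $\xi_{t,v}$ with density

$$1+\frac{\mathbf 1_{\mathcal E}(\theta_{t,v})-Q_0(\mathcal E)}{\tau}\,(\mathcal P_r-1).$$

This is a density by (2). Given $X$, the phases are independent. The phase $\xi_{t,X_t}$ has density $\mathcal P_r$, and all other phases are uniform.

Let $\mathbb Q$ be the law under which all phases are independent and uniform. Distinct monomials in the phases are orthonormal under $\mathbb Q$. Write $r\mathbf 1_X$ for the array with entries $r\mathbf 1\{X_t=v\}$.

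**Lemma 2 (Noise does not decrease the logarithm of a polynomial).** *For every complex polynomial $S$ in the phases,*

$$\mathbb E[\ln|S(\xi)|\mid X]\ge\ln|S(r\mathbf 1_X)|.$$

**Proof.** For a polynomial $p$ in one variable, $\ln|p|$ is subharmonic. The Poisson inequality [21] gives $\int\ln|p|\,\mathcal P_u\ge\ln|p(u)|$ for $u\in\{0,r\}$. Apply this to one coordinate at a time. Iterated integration is valid because $\ln|S|$ is bounded above. ∎

### 4.2. Prediction Kernels

Suppose that $X$ is $D$-diffusive. For $\alpha\in(0,1]$, put $\lambda=32D/\alpha^2$ and

$$\varphi_s(x,y)=2\ln\Big(1+\frac{\rho_s(x,y)}{\lambda s}\Big),\qquad q_s(x,y)=\frac{e^{-\varphi_s(x,y)}}{\lambda s}\,\mathbf 1\{y\in B(x,s)\}.$$

**Lemma 3 (Quality of the prediction).** *We have $\sum_yq_s(x,y)\le1$ and $\mathbb E\varphi_s(X_0,X_s)\le\alpha$. For uniformly diffusive mobility, the second bound also holds conditionally on $X_0$.*

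**Proof.** The sum is at most $\sum_{j\ge1}\lambda s/(\lambda s+j)^2\le1$, by comparison with an integral.

Write $\rho=\rho_s(X_0,X_s)$. Definition 1 gives $\Pr[\rho>u]\le2Ds/u$ for all real $u>0$. Therefore

$$\mathbb E\sqrt\rho\le\int_0^\infty\min\{1,2Ds/v^2\}\,dv=2\sqrt{2Ds}.$$

Since $\ln(1+u)\le\sqrt u$, we get $\mathbb E\varphi_s\le4\sqrt{2D/\lambda}=\alpha$. The conditional proof is identical. ∎

### 4.3. Tracking Attack (TRACK)

Set

$$n=\lceil\exp(e^3\lambda/r^2)\rceil,\qquad L=n^2,\qquad \Gamma=L\ln(2\Delta+2).$$

Let $h=\sum_{s=1}^n1/s$, and let $K(s)=1/(hs)$, a probability distribution on $[n]$. These choices ensure

$$\ln(r^2h/\lambda)\ge3,\qquad\ln(4\lambda L)\le n.\tag{3}$$

For a block of $L$ reports and a candidate starting node $x$, define

$$S_x(\xi)=\sum_{s_1,\dots,s_n\in[n]}\ \sum_{x_1,\dots,x_n\in V}\ \prod_{i=1}^n\sqrt{K(s_i)\,q_{s_i}(x_{i-1},x_i)}\;\xi_{t_i,x_i},$$

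where $x_0=x$, $t_0=0$ and $t_i=s_1+\dots+s_i$.

The monomials are distinct, and their squared coefficients sum to at most 1. At most $n^n(\Delta+1)^L\le e^\Gamma$ coefficients are nonzero. By Cauchy–Schwarz and orthonormality, the score $\psi(x)=\max\{1,|S_x|^2\}$ satisfies

$$0\le\ln\psi(x)\le\Gamma,\qquad\mathbb E_{\mathbb Q}\psi(x)\le2.\tag{4}$$

It depends only on phases at nodes of $B(x,L)$.

**Attack 1 (TRACK).** *The adversary:*

1. *Keeps the last $JL$ reports, where $J=\lfloor T/L\rfloor$, and converts them into phases.*
2. *Computes the scores $\psi_j(x)$ for each consecutive block $j=1,\dots,J$.*
3. *Starts from $w_0\equiv1$ and computes*
$$w_j(y)=\min\Big\{1,\ \frac14\sum_xw_{j-1}(x)\,\psi_j(x)\,q_L(x,y)\Big\}.$$
4. *Outputs a maximizer $\widehat X$ of $w_J$.*

Weights far from the user decay. The cap limits how much weight can be created near the user and later drift away.

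## 5. Bounds on Long-Run U-ReRo

### 5.1. Partial Reconstruction

By stationarity, we may assume $T=JL$. We first control the wrong candidates and then the true one.

**Lemma 4 (Distant candidates have little weight).** *For every integer $i\ge0$ and every $a>0$,*

$$\Pr[d(\widehat X,X_T)>2L(i+1)]\le\Pr[w_J(X_T)<e^{-a}]+e^a\big(2^{1-i}e^{4\Gamma}+m2^{-J}\big).$$

**Proof.** For $i\ge1$, let

$$F_j(i)=\mathbb E\sum_{y:\ d(y,X_{jL})>2Li}w_j(y).$$

Suppose that $d(y,X_{jL})>2L(i+1)$ and $q_L(x,y)>0$. Then $d(x,X_{(j-1)L})>2Li\ge2L$, so the user does not enter $B(x,L)$ during block $j$. Given $X$, the score $\psi_j(x)$ therefore has its law under $\mathbb Q$ and is independent of $w_{j-1}$. By (4) and Lemma 3,

$$F_j(i+1)\le\tfrac12F_{j-1}(i).\tag{5}$$

Since all weights are at most 1,

$$F_j(1)\le\beta_{4L}+F_j(2)\le e^{4\Gamma}+\tfrac12F_{j-1}(1).$$

Hence $F_j(1)\le2e^{4\Gamma}+m2^{-j}$. Applying (5) a total of $\min\{i,J\}$ times, and using $F_0\le m$, gives

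$$F_J(i+1)\le2^{1-i}e^{4\Gamma}+m2^{-J}\qquad(i\ge0).$$

If $w_J(X_T)\ge e^{-a}$ and the maximizer is distant, the total distant weight is at least $e^{-a}$. Markov's inequality completes the proof. ∎

Define the gain along the true trajectory by

$$\Lambda_j=\ln\Big(\tfrac14\,\psi_j(X_{(j-1)L})\,q_L(X_{(j-1)L},X_{jL})\Big).$$

Keeping one term of the recursion shows that $\ln w_j(X_{jL})\ge\min\{0,\ln w_{j-1}(X_{(j-1)L})+\Lambda_j\}$. By induction,

$$\ln w_J(X_T)\ge\min_{0\le l\le J}\ \sum_{j=J-l+1}^J\Lambda_j.\tag{6}$$

**Lemma 5 (The true candidate gains weight).** *There is a stationary sequence $Y_j\ge0$, determined by $X$, such that*

$$\mathbb E[\Lambda_j\mid X]\ge2n-Y_j,\qquad\mathbb EY_j\le2n\alpha.$$

*For uniformly diffusive mobility, the second bound also holds conditionally on $(X_t)_{t\le(j-1)L}$.*

**Proof.** Consider $j=1$, and let $\mathbb E_s$ average over independent gaps $s_1,\dots,s_n\sim K$. At the point $r\mathbf 1_X$, only monomials that follow the true trajectory survive. Thus

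$$S_{X_0}(r\mathbf 1_X)=\Big(\frac{r^2h}{\lambda}\Big)^{n/2}\,\mathbb E_s\exp\Big(-\frac12\sum_{i=1}^n\varphi_{s_i}(X_{t_{i-1}},X_{t_i})\Big).$$

Lemma 2, Jensen's inequality and (3) give

$$\mathbb E[\ln\psi_1(X_0)\mid X]\ge3n-\mathbb E_s\sum_i\varphi_{s_i}(X_{t_{i-1}},X_{t_i}).$$

Also by (3), $\ln(q_L(X_0,X_L)/4)\ge-n-\varphi_L(X_0,X_L)$. We therefore take

$$Y_1=\varphi_L(X_0,X_L)+\mathbb E_s\sum_i\varphi_{s_i}(X_{t_{i-1}},X_{t_i})$$

and define $Y_j$ by shifting time. Lemma 3 bounds the mean by $(n+1)\alpha$. Together with the Markov property, it gives the conditional claim. ∎

**Theorem 1 (Diffusive mobility implies tracking within a constant radius).** *Let $X$ be $D$-diffusive, let $\mathcal M$ be unary with contrast $\tau$, and let $\delta\in(0,1]$. Put*

$$\eta_\delta=\exp\Big(\frac{CD}{\delta^2\tau^2}\Big)\ln^4(2\Delta).$$

*(a) For every $T\ge\eta_\delta\log_2m$, TRACK with $\alpha=\delta/4$ satisfies $\Pr[d(\widehat X,X_T)\le\eta_\delta]\ge1-\delta$. In particular,*

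$$U_T(\eta_\delta)\ge1-\delta-\kappa^+_{\eta_\delta}.$$

*(b) If $X$ is uniformly $D$-diffusive and $T\ge\eta_1\log_2m$, TRACK with $\alpha=1/4$ satisfies $\mathbb E\,d(\widehat X,X_T)^2\le\eta_1^2$.*

**Proof.** (a) The maximal ergodic inequality states that the running averages of a stationary nonnegative sequence with mean $\mu$ ever exceed $u$ with probability at most $\mu/u$. Apply it to $Y_J,Y_{J-1},\dots$. Except with probability $2\alpha$,

$$\sum_{j=J-l+1}^J\mathbb E[\Lambda_j\mid X]\ge ln\qquad\text{for all }l\le J.\tag{7}$$

Given $X$, the variables $\Lambda_j$ are independent, and each lies in an interval of length $\Gamma$. Let $M_l$ be the sum of the last $l$ of them after subtracting their conditional means. By Hoeffding's lemma, $\exp(-8n(M_l+ln)/\Gamma^2)$ is a supermartingale. Ville's inequality gives

$$\Pr[\exists\, l:\ M_l\le-ln-a]\le e^{-8na/\Gamma^2}.$$

Choose $a=\Gamma^2\ln(1/\alpha)$. Combining this bound with (6) and (7) yields $\Pr[w_J(X_T)<e^{-a}]\le3\alpha$.

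Now take $i=\lceil\log_2(3e^{4\Gamma+a}/\alpha)\rceil$. If $J\ge i+\log_2m$, Lemma 4 bounds the failure probability at radius $2L(i+1)$ by $4\alpha=\delta$. Finally,

$$2L(i+1)=O(n^7\ln^2(2\Delta)),\qquad\ln n=O\big(D/(\delta\tau)^2\big).$$

For large enough $C$, this radius is at most $\eta_\delta$, and the assumption on $T$ gives $J\ge i+\log_2m$.

(b) By Lemma 5, $\Lambda_j$ has conditional mean at least $n$ given the trajectory and phases up to time $(j-1)L$. It lies in a fixed interval of length $3\Gamma$, because $0\le\varphi_L(x,\cdot)\le2\Gamma$ on $B(x,L)$. The Azuma–Hoeffding inequality and a union bound in (6) give

$$\Pr[w_J(X_T)<e^{-a}]\le\sum_{l\ge1}\exp\Big(-\frac{2(a+ln)^2}{9l\Gamma^2}\Big)\le\sum_{l\ge1}e^{-(a+l)/\Gamma^2}\le\Gamma^2e^{-a/\Gamma^2}.$$

For $0\le i\le J-\log_2m$, we obtain

$$\Pr[d(\widehat X,X_T)>2L(i+1)]\le2\Gamma^2e^{-i/(4\Gamma^2)}.$$

Indeed, this follows from Lemma 4 with $a=i/4$ when $i\ge20\Gamma$, and the right side exceeds 1 otherwise.

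The assumption on $T$ allows us to use this bound up to $i=\lceil8\Gamma^2\ln m\rceil$. Summing these tails, and using $d\le m$ beyond them, gives $\mathbb E\,d(\widehat X,X_T)^2=O(L^2\Gamma^8)$. This is at most $\eta_1^2$ for large enough $C$. ∎

Theorem 1 does not assume LDP, so it also covers Gaussian pixel noise. With Lemma 6 below, part (b) gives bounded mean squared error at every positive signal strength on one- and two-dimensional grids. In one dimension, this is the qualitative Bayes-optimal behavior predicted in [14]. We do not obtain their predicted one-dimensional rate.

### 5.2. Perfect Reconstruction

CORR is given an exact location. We now show that reports supply one with a probability independent of $m$. Write $H_s=H(X_s\mid X_0)$.

**Theorem 2 (Entropy criterion for perfect reconstruction).** *Let $X$ be any mobility model and let $\mathcal M$ be unary with contrast $\tau$. If*

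$$\tau^2\sum_{s=1}^Ne^{-H_s}\ge25\qquad\text{and}\qquad T\ge2N\ln(25m/\tau^2),$$

*then $R_T(0)\ge2/(\tau^2N)$. In particular, for $D$-diffusive mobility and $T\ge e^{CD/\tau^2}\log_2m$,*

$$U_T(0)\ge e^{-CD/\tau^2}-\kappa^+_0.$$

**Proof.** Let $\mathbb P$ be the law of the phases at times $1,\dots,T$. We bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$ from both sides.

For $I\subseteq[T]$, let $p_I$ be the law of $X_I=(X_t)_{t\in I}$. Define

$$c_I=r^{|I|}e^{-H(X_I)/2},\qquad Z=\sum_Ic_I^2,\qquad S(\xi)=\sum_Ic_I\sum_{x\in V^I}\sqrt{p_I(x)}\prod_{t\in I}\xi_{t,x_t}.$$

Orthonormality gives $\mathbb E_{\mathbb Q}|S|^2=Z$. Lemma 2 and convexity of the log-sum-exp function give

$$\mathbb E_{\mathbb P}\ln|S|\ge\mathbb E\ln\sum_Ic_Ir^{|I|}\sqrt{p_I(X_I)}\ge\ln\sum_Ic_Ir^{|I|}e^{-H(X_I)/2}=\ln Z.$$

By the variational inequality for relative entropy,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}\ln|S|^2-\ln\mathbb E_{\mathbb Q}|S|^2\ge\ln Z.$$

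Keep only the sets $I$ that start at time 1 and have $l=\lceil T/N\rceil-1$ successive gaps $s_i\le N$. They satisfy $H(X_I)\le\ln m+\sum_iH_{s_i}$. Since $r^2\sum_{s\le N}e^{-H_s}\ge25/9>e$, we get $Z\ge r^2e^l/m$. Therefore

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge T/N-\ln(25m/\tau^2)\ge T/(2N).\tag{8}$$

For the other direction, let $\mu_t$ be the conditional law of $X_t$ given the phases before time $t$. The conditional density of the phases at time $t$ is $\sum_x\mu_t(x)\mathcal P_r(\xi_{t,x})$. By (2), its chi-square divergence from the uniform law is at most $\frac{\tau^2}4\sum_x\mu_t(x)^2$. The chain rule yields

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\tau^2}4\sum_{t=1}^T\mathbb E\max_x\mu_t(x)\le\frac{\tau^2T}4R_T(0).$$

The last step uses stationarity: the predictor for time $t$ can be applied to the $t-1$ reports preceding time $T$. Comparison with (8) proves the first claim.

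For diffusive mobility, Lemma 3 with $\alpha=1$ gives

$$H_s\le\mathbb E\ln\frac1{q_s(X_0,X_s)}\le\ln(32eDs).$$

Take $N=\lceil\exp(800eD/\tau^2)\rceil$ and apply (1). ∎

### 5.3. An Upper Bound for Any Number of Reports

For a Markov mobility model with transition matrix $P$, put

$$b_s=\max_{x,y}P^s(x,y),\qquad\Phi_N=\sum_{s=1}^Nb_s.$$

**Theorem 3 (Dispersion implies long-run U-ReRo).** *If $\mathcal M$ is $\chi$-dispersed and $\chi\Phi_N\le1/2$, then for all $T$ and $\eta$,*

$$U_T(\eta)\le R_T(\eta)\le\sqrt{2(1+\chi)\,\beta_\eta\,\Phi_N/N}.$$

*The same bound holds when the adversary also knows all true locations up to time $T-N$.*

**Proof.** Fix $k\le N$ and reveal $X_{T-k}=x$. If $T<k$, also supply the missing reports. By the Markov property, earlier locations and reports give no further information about $X_T$. Shift time so that the remaining reports have indices $1,\dots,k$.

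The joint density of these reports and the event $X_k=y$, with respect to $Q^{\otimes k}$, is

$$W(y)=\mathbb E_x\Big[\mathbf 1\{X_k=y\}\prod_{t=1}^kf_{X_t}(\theta_t)\Big].$$

By Cauchy–Schwarz, every attack succeeds with probability at most

$$\mathbb E_{Q^{\otimes k}}\max_v\sum_{y\in B(v,\eta)}W(y)\le\Big(\beta_\eta\,\mathbb E_{Q^{\otimes k}}\sum_yW(y)^2\Big)^{1/2}.$$

Let $X,X'$ be independent chains started at $x$. Dispersion gives

$$\mathbb E_{Q^{\otimes k}}\sum_yW(y)^2\le\mathbb E\Big[\mathbf 1\{X_k=X'_k\}\prod_{t=1}^k\big(1+\chi\mathbf 1\{X_t=X'_t\}\big)\Big].$$

Two chains at a common node coincide $s$ steps later with probability at most $b_s$. Expanding the product therefore bounds the right side by

$$u_k=(1+\chi)\sum_{l\ge1}\chi^{l-1}\sum_{\substack{s_1+\dots+s_l=k\\s_i\ge1}}\ \prod_{i=1}^lb_{s_i},$$

which does not depend on $x$. Now

$$\sum_{k\le N}u_k\le\frac{(1+\chi)\Phi_N}{1-\chi\Phi_N}\le2(1+\chi)\Phi_N.$$

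Choose the value of $k$ that minimizes $u_k$. ∎

The last assertion of Theorem 3 also bounds the Aux-Aware U-ReRo of [22], with the old locations as auxiliary knowledge.

## 6. Results on Roadgraphs

### 6.1. Results for Planar Graphs

We use two published results. Both hold for every finite connected planar graph, with absolute constants $C_1,C_2\ge1$.

- **Uniformization** ([13]; see [17, §§1.2, 2.3]). For every $R\ge1$, there are weights $z:V\to[0,\infty)$ with $\sum_vz(v)^2=m$ and the following property. If each edge $uv$ has length $(z(u)+z(v))/2$, every ball of radius $R$ in the resulting path distance $d_z$ has at most $C_1R^2$ nodes.
- **Markov type 2** ([10, Corollary 3.3]). For any edge lengths, with path distance $d'$, every stationary reversible chain on $V$ satisfies $\mathbb E\,d'(X_0,X_s)^2\le C_2s\,\mathbb E\,d'(X_0,X_1)^2$. Zero lengths are allowed by taking limits.

**Lemma 6 (Planar mobility is diffusive).**

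*(a) Every reversible Markov mobility model on a planar graph is $D$-diffusive with $D=C_1C_2\,m\max_v\pi(v)$.*

*(b) Suppose that the nodes are points of the plane at mutual distance at least 1, and that $\mathbb E\|X_s-X_0\|^2\le\sigma^2s$ for all $s$, with $\sigma\ge1$. Then $X$ is $9\sigma^2$-diffusive. It is uniformly so if it is Markov and the bound holds from every starting node.*

**Proof.** No list of $N$ nodes chosen from $X_0$ contains $X_s$ more often than the top $N$ nodes do. It therefore suffices to exhibit good lists.

(a) The case $N<C_1$ is trivial. Otherwise, use the $d_z$-ball of radius $R=\sqrt{N/C_1}$ around $X_0$. We have

$$\mathbb E\,d_z(X_0,X_1)^2\le\mathbb E\,z(X_0)^2\le m\max_v\pi(v).$$

Markov type 2 and Markov's inequality give $\Pr[d_z(X_0,X_s)>R]\le Ds/N$.

(b) The case $N<9$ is trivial. By comparing areas, a disc of radius $R\ge1$ contains at most $(2R+1)^2\le9R^2$ nodes. Take $R=\sqrt N/3$ and apply Markov's inequality, conditionally in the uniform case. ∎

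Part (b) allows bridges, tunnels and users whose movement has long memory.

**Corollary 1 (Repetition reverses the ranking of mechanisms).** *Fix $\varepsilon,\delta\in(0,1]$ and $\Delta$, and put $\eta=\exp(C\Delta/(\delta\varepsilon)^2)$. Consider lazy simple random walk on any sequence of connected planar graphs with degrees at most $\Delta$ and $m\to\infty$.*

*(a) For every encoding mechanism and $T\ge\eta\log_2m$,*

$$U_T(\eta)\ge1-\delta-o(1),\qquad U_T(0)\ge e^{-C\Delta/\varepsilon^2}-o(1).$$

*(b) For GRR and every fixed radius $\eta'$, $\sup_TU_T(\eta')=O(m^{-1/4})$.*

**Proof.** Here $\pi(v)\le\Delta/m$, so the baselines at fixed radii tend to zero. Part (a) follows from Lemmas 1 and 6 and Theorems 1 and 2.

For (b), lazy simple random walk satisfies $|P^s(x,x)-\pi(x)|\le\sqrt2\,\Delta^{5/2}/\sqrt s$ [18, Theorem 17.17]. Since $P$ is reversible and positive semidefinite, Cauchy–Schwarz gives $b_s\le\sqrt\Delta\max_xP^s(x,x)$. Hence $\Phi_m=O(\sqrt m)$. Lemma 1 gives $\chi=O(1/m)$, so Theorem 3 applies with $N=m$ once $m$ is large. ∎

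### 6.2. Results for Grids

On the grid $\{0,\dots,k-1\}^\nu$, let the user stay put with probability $1/2$. Otherwise, the user attempts a step in a uniform coordinate direction and stays put if the step is blocked. The stationary distribution is uniform.

**Corollary 2 (Tightness and the role of dimension).** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold.*

*(a) Let $\nu=2$, $\varepsilon\le\varepsilon_0$, $m\ge e^{3C/\varepsilon^2}$ and $T\ge e^{C/\varepsilon^2}\log_2m$. Every encoding mechanism satisfies*

$$U_T(e^{C/\varepsilon^2})\ge0.9,\qquad R_T(e^{c/\varepsilon^2})\le e^{-c/\varepsilon^2},\qquad e^{-C/\varepsilon^2}\le U_T(0)\le e^{-c/\varepsilon^2}.$$

*(b) Let $\nu=2$ and $(e^\varepsilon-1)^2\le m/(36\ln(em))$. For all $T$ and $\eta$, GRR satisfies*

$$U_T(\eta)\le7(2\eta+1)\sqrt{\ln(em)/m}.$$

*(c) Let $\nu=3$ and $\varepsilon\le1/60$. For all $T$ and $\eta$, every encoding mechanism satisfies*

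$$U_T(\eta)\le30(2\eta+1)^{3/2}/\sqrt m.$$

**Proof.** The walk is the image of lazy walk on $\mathbb Z^\nu$ under a folding map that does not increase distances. For $\nu\le2$, it is therefore uniformly 9-diffusive by Lemma 6(b). The lower bounds in (a) follow from Lemma 1, Theorem 1 with $\delta=0.05$, and Theorem 2, using $\kappa^+_\eta\le(2\eta+1)^2/m$.

The folding factors through a $2^\nu$-to-one map from the torus $\mathbb Z_{2k}^\nu$. With $\pi$ denoting the usual constant in the next formula, the torus walk has eigenvalues

$$0\le1-\frac1\nu\sum_{i=1}^\nu\sin^2\frac{\pi j_i}{2k}\le\exp\Big(-\sum_{i=1}^\nu\frac{j_i^2}{\nu k^2}\Big),\qquad-k<j_i\le k.$$

Fourier inversion and comparison with a Gaussian integral give

$$b_s\le\Big(\frac1k\sum_{j\in\mathbb Z}e^{-sj^2/(\nu k^2)}\Big)^\nu\le\Big(\frac1k+2\sqrt{\frac\nu s}\Big)^\nu.$$

For $\nu=2$, this yields $\Phi_N\le18\ln(eN)$ whenever $N\le m$. For $\nu=3$, it yields $\Phi_m\le440$. In both cases, $\beta_\eta\le(2\eta+1)^\nu$.

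For the upper bounds in (a), take $N=\lfloor e^{1/(200\varepsilon^2)}\rfloor\le m$ and $\chi=3\varepsilon^2$. For small ε, we have $\chi\Phi_N\le54\varepsilon^2+0.27\le1/2$. Theorem 3 gives

$$R_T(\eta)=O\Big((\eta+1)\,\varepsilon^{-1}e^{-1/(400\varepsilon^2)}\Big).$$

This proves the claims with $c=1/1000$ and small enough $\varepsilon_0$. Parts (b) and (c) follow from Lemma 1 and Theorem 3 with $N=m$. ∎

## 7. Conclusion

On planar roadgraphs, earlier reports from the encoding mechanisms provide the kind of location knowledge that a correlation attack assumes. A larger map increases the number of reports needed only logarithmically and does not increase the guaranteed tracking radius. Lowering ε remains effective, since the optimal radius on the planar grid is $\exp(\Theta(1/\varepsilon^2))$. For GRR, and for small budgets on the three-dimensional grid, the size of the domain protects the user indefinitely. Single-report U-ReRo does not reveal these differences.

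Our lower bounds are asymptotic. Their constants are too large to give useful numbers for the city graphs in [22], and the optimal constant in the exponent remains open. The attack also assumes fresh randomness in every report. Memoized reports and distance-based mechanisms, such as the exponential mechanism, require a separate analysis.
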